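# CUB: Optimal Memory for Sketching the Newton Direction in Ultra-High Dimensional Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Count Sketch of a Newton direction reveals its heavy features and occupies only logarithmically many counters. We ask how much memory it takes to *compute* this sketch, or to find those features by any other means, from a stream of data points with $p$ features. We answer the question for least squares with a fixed condition number $\kappa$ and a fixed accuracy $\varepsilon$. Let $D$ be the number of steps that Chebyshev iteration needs to reach relative error $\varepsilon$. Away from a discrete set of thresholds for $\varepsilon$, the optimal memory is $p^{1-1/D}$ up to logarithmic factors. A first-order algorithm, which we call CUB, attains it in $D$ passes. No algorithm with polylogarithmically many passes has a smaller exponent, and with fewer than $D$ passes nearly linear memory is necessary. In the worst case, second-order information therefore saves at most logarithmic factors. On sparse data, the memory becomes polynomial in the number of active features and polylogarithmic in $p$.

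## 1 Introduction

Let $(x_a,y_a)_{a=1}^n$ be a stream of data points, with $x_a\in\mathbb R^p$ and with $p$ too large for a weight vector to be stored. We wish to find the features that carry large weights in the optimal linear model $\beta^*$. MISSION [2] and the Weight-Median Sketch [3] approach this task by accumulating gradients in Count Sketch [4]. The BEAR algorithm of Aghazadeh, Gupta, DeWeese, Koyluoglu and Ramchandran [1] accumulates approximate Newton directions instead, and its experiments show large savings in memory.

For least squares, the Newton direction at the origin is $\beta^*$ itself, so one Count Sketch of it would finish the job. However, a gradient is a sum over data points and a Newton direction is not. The sketch is small, but the memory needed to produce it may be large. We determine that memory. Our contributions are the following.

**Algorithm.** We give CUB (Chebyshev Updates in Buckets), which draws new hash functions in every pass. It finds and estimates the heavy weights with $O(p^{1-1/D}\log^2p)$ bits, where $D\approx\frac12\sqrt\kappa\log(2/\varepsilon)$. Neither the data nor $\beta^*$ need be sparse.

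**Theory.** Our main result is a matching lower bound for all algorithms: for $D\ge2$, passes times memory must exceed $p^{1-1/D}/\log^2p$. This holds even when the labels are noiseless up to rounding and one weight is polynomially larger than all the others. The best possible compression factor is thus $p^{1/D}$, up to logarithms.

**Sparse data.** If each data point has at most $s$ active features, then $s^{O(D)}\operatorname{polylog}p$ bits suffice, and polynomial dependence on $s$ is necessary.

## 2 Review: Count Sketch

One row of Count Sketch is a matrix $S\in\mathbb R^{p\times m}$ that sends each feature to one of $m$ buckets with a random sign. The buckets are uniform and pairwise independent. The signs are four-wise independent and independent of the buckets. The row stores $S^\top z$ and estimates $z$ by $SS^\top z$. Expanding the squares gives, for fixed $u$ and $z$,

$$
\mathbb E\,SS^\top=I,\qquad \mathbb E\|(SS^\top-I)z\|^2\le\frac pm\|z\|^2,\qquad \mathbb E\langle u,(SS^\top-I)z\rangle^2\le\frac2m\|u\|^2\|z\|^2. \tag{1}
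$$

Unmarked norms are Euclidean and logarithms are natural. The full sketch takes the median of $d$ independent rows.

**Theorem 1** [4]. *With $m=O(\varepsilon^{-2})$ and $d=O(\log p)$, the median estimate satisfies $\|\hat z-z\|_\infty\le\varepsilon\|z\|$ with probability at least $1-1/p$.*

## 3 Streaming Feature Selection

Let $X$ have rows $x_a^\top$, and put

$$H=X^\top X,\qquad \beta^*=H^{-1}X^\top y.$$

We assume $I\preceq H\preceq\kappa I$. To count bits, we also assume that $n\le p^3$ and that all entries are multiples of $p^{-3}$ of magnitude at most $p^3$.

An algorithm makes $r$ passes over the data in a fixed, arbitrary order, and keeps $M$ bits between data points. In our lower bounds it has unlimited computation and free access to a random string. We consider two tasks, each to be solved with probability at least $2/3$.

- **Estimation.** End in a state that determines a vector $\hat\beta$ with $\|\hat\beta-\beta^*\|_\infty\le\varepsilon\|\beta^*\|$.
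- **Selection.** Output a list of $O(1)$ features that contains every $i$ with $|\beta_i^*|>\varepsilon\|\beta^*\|$.

Throughout, $\kappa$ and $\varepsilon$ are fixed, constants may depend on them, and $p$ is sufficiently large. With $T_t$ the Chebyshev polynomial of degree $t$, define

$$\varepsilon_t=1\Big/T_t\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad 1=\varepsilon_0>\varepsilon_1>\cdots\to0 .$$

The rescaled Chebyshev polynomial of degree $t$ equals $1$ at zero, has its roots in $[1,\kappa]$, and has magnitude at most $\varepsilon_t$ on that interval.

## 4 Challenges of Sketching the Newton Direction

Known guarantees with polylogarithmic memory use additional structure. The bounds of Tai et al. [3] and of Mahankali and Woodruff [5] grow polynomially with the norm of the data points and the inverse of a ridge parameter. A bounded condition number does not control these quantities. Steinhardt and Duchi [6] treat sparse models with independent samples.

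Known lower bounds concern neighboring tasks. Sampling from the solution of a well-conditioned system takes $\Omega(p)$ communication [8], but we will see that finding its heavy coordinates is easier. The two-party vector-in-subspace problem takes $\Theta(\sqrt p)$ communication, by work of Wang [10] that improves on Klartag and Regev [9]. Zhao et al. [11] use Forrelation to prove memory bounds with exponents arbitrarily close to one for linear-system tasks on sampled data. Krylov methods are known to be optimal among matrix-vector algorithms [12]. These results do not identify the memory exponent for a given $\kappa$ and $\varepsilon$.

There are two obstacles to finding it. First, a reduction cannot lose even a constant factor in $\kappa$ or $\varepsilon$, since that may change $D$. Second, a player who holds all the data on the candidate features can perform the last gradient step without sketching it. This would lower the exponent to $1-1/(D-1)$, so we have to spread those data over polynomially many players.

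## 5 The CUB Algorithm

CUB runs gradient descent with Chebyshev step sizes and stores each step in a new row of Count Sketch. The intermediate iterates are never thresholded. Their noise has very large norm, but it is unbiased and spread thinly over the coordinates. Chaining independent sketches across passes is an idea of Braverman et al. [7], who used it for Schatten norms.

> **Algorithm 1: CUB**
>
> Run $d$ independent copies of the following loop in parallel. For $t=1,\dots,D$:
>
> 1. Draw a new row $S_t$ with $m$ buckets, and set $c_t=0\in\mathbb R^m$.
> 2. Let $\beta_{t-1}=\sum_{u<t}S_uc_u$. Its entries are computed only when needed.
> 3. Make a pass. For each data point, set $c_t\leftarrow c_t-\eta_t(x_a^\top\beta_{t-1}-y_a)S_t^\top x_a$.
>
> **Return:** the coordinatewise median $\hat\beta$ of the copies of $\beta_D$, held implicitly, and its $k$ largest entries in magnitude.

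**Memory Analysis.** The next theorem shows that CUB is optimal in both memory exponent and passes.

**Theorem 2.** *Fix $\kappa>1$, an integer $D\ge1$, and $\varepsilon_D<\varepsilon<\varepsilon_{D-1}$.*

*(a) CUB solves both tasks in $D$ passes with $O(p^{1-1/D}\log^2p)$ bits.*

*(b) If $D\ge2$, every algorithm for either task has $rM>p^{1-1/D}/\log^2p$.*

*(c) If $D\ge2$, every algorithm for either task with $r<D$ has $M=\Omega(p/\log p)$.*

*The lower bounds hold with $n=O(p)$, and for selection they hold even if the list may have $o(p)$ features.*

| Range of $\varepsilon$ | $(\frac45,1)$ | $(\frac8{17},\frac45)$ | $(\frac{16}{65},\frac8{17})$ | $(\frac{32}{257},\frac{16}{65})$ |
|---|---|---|---|---|
| Passes | 1 | 2 | 3 | 4 |
| Memory | $1$ | $p^{1/2}$ | $p^{2/3}$ | $p^{3/4}$ |

*Table 1: Optimal memory, up to logarithmic factors, for $\kappa=9$.*

Combining Theorems 1 and 2 answers our opening question.

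**Corollary 2.1.** *For $D\ge2$, an algorithm that outputs the $O(\log p)$-counter sketch of Theorem 1 for the Newton direction $H^{-1}X^\top y$ has $rM>p^{1-1/D}/\log^2p$.*

The hard instance hides the heavy feature at the end of a chain of dense random vectors. Each link shrinks what is known about the next vector by a factor of roughly $rM/p$. The instance has dense data points, and some density is necessary.

**Theorem 3.** *In the setting of Theorem 2, suppose every data point has at most $s\le p$ nonzero features. Both tasks can be solved in $2D$ passes with $s^{4(D-1)}\operatorname{polylog}p$ bits. If $D\ge2$ and $s$ is sufficiently large, every algorithm for either task has $rM>s^{1-1/D}/\log^2s$.*

The proofs follow the conclusion.

## 6 Discussion and Conclusion

Well-conditioned feature selection is always possible in polynomially sublinear memory. Outside the thresholds, polylogarithmic memory and passes suffice exactly when $\varepsilon>(\kappa-1)/(\kappa+1)$, which is when a single gradient already suffices. In the worst case, curvature information does not improve the exponent.

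Corollary 2.1 of [1] states an error bound on the top weights with logarithmically many counters. It places assumptions on each minibatch loss and does not count the active set, so our instances are not formally counterexamples to it. They do rule out such a guarantee for total memory under a condition-number bound alone, unless the number of passes is polynomial. The real data sets in [1] are sparse, and Theorem 3 shows that sparsity changes the answer.

Our results are asymptotic and worst-case, and we report no experiments. We leave open the thresholds $\varepsilon=\varepsilon_t$, the logarithmic factors, the exact trade-off for polynomially many passes, and the exact exponent of $s$.

## Proofs

### Theorem 2(a)

Put $\nu=(\varepsilon-\varepsilon_D)/4$. Choose rational $\eta_t\in[1/\kappa,1]$ so close to the reciprocals of the Chebyshev roots that $R(\lambda)=\prod_{t\le D}(1-\eta_t\lambda)$ satisfies $|R|\le\varepsilon_D+\nu$ on $[1,\kappa]$. Let $\beta^\circ=\beta^*-R(H)\beta^*$. It suffices to prove

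$$\|\hat\beta-\beta^\circ\|_\infty\le\nu\|\beta^*\|. \tag{2}$$

Indeed, (2) gives estimation error at most $(\varepsilon_D+2\nu)\|\beta^*\|$. It also gives $|\hat\beta_i|>2\nu\|\beta^*\|$ for every heavy feature. Any feature with so large an estimate has $|\beta_i^\circ|>\nu\|\beta^*\|$. Since $\|\beta^\circ\|\le2\|\beta^*\|$, taking $k=\lceil4/\nu^2\rceil$ solves selection.

In one copy, the error $z_t=\beta_t-\beta^*$ obeys

$$z_t=(I-\eta_tH)z_{t-1}-\eta_t(S_tS_t^\top-I)Hz_{t-1}.$$

Both $I-\eta_tH$ and $\eta_tH$ have norm at most $\kappa$. For $m\le p$, (1) therefore gives $\mathbb E\|z_t\|^2\le(2\kappa^2p/m)^t\|\beta^*\|^2$. Unrolling the recursion,

$$\beta_D-\beta^\circ=-\sum_{t=1}^D\Big[\prod_{u>t}(I-\eta_uH)\Big](S_tS_t^\top-I)\,\eta_tHz_{t-1}.$$

The summands are martingale differences. By the last bound in (1),

$$\mathbb E(\beta_D-\beta^\circ)_i^2\le\frac{2\kappa^{2D}}m\sum_{t=1}^D\Big(\frac{2p}m\Big)^{t-1}\|\beta^*\|^2\le\frac2p\Big(\frac{2\kappa^2p}m\Big)^D\|\beta^*\|^2 .$$

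Let $m$ be the first power of two above $2\kappa^2(8/\nu^2)^{1/D}p^{1-1/D}$. Then the right side is at most $\nu^2\|\beta^*\|^2/4$, so each copy is accurate on coordinate $i$ with probability at least $3/4$. The median of $O(\log p)$ copies gives (2) with probability at least $1-1/p$. Since $D$ is constant, each counter and each hash seed takes $O(\log p)$ bits in exact arithmetic. ∎

### Theorem 2(b) and (c)

We write $\gamma$ for the standard Gaussian measure. The letter $\xi$ denotes a standard Gaussian vector independent of everything else. A *Haar* matrix is uniform among matrices of its size with orthonormal rows.

We begin with a $D$-dimensional problem. It is the classical extremal example for Krylov methods (see [13]), written in its Lanczos basis.

**Lemma 4.** *There is a lower bidiagonal $B\in\mathbb R^{D\times D}$, with $B_{ll}=b_l>0$ and $B_{l,l-1}=-a_l<0$, whose singular values lie in $(1,\sqrt\kappa)$ and for which $w=B^{-1}e_1$ satisfies $w_D>\varepsilon\|w\|$.*

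*Proof.* By continuity, there is a closed interval inside $(1,\kappa)$ whose Chebyshev polynomial $R$ of degree $D-1$, normalized by $R(0)=1$, has maximum magnitude $\varepsilon'>\varepsilon$ on it. Let $\lambda_0<\dots<\lambda_{D-1}$ be the extremal points, so that $R(\lambda_u)=(-1)^u\varepsilon'$.

Put $c_u=\prod_{v\ne u}|\lambda_u-\lambda_v|^{-1}$. The divided-difference identity gives $\sum_u(-1)^uc_uF(\lambda_u)=0$ for every polynomial $F$ of degree at most $D-2$.

Let $\Lambda=\operatorname{diag}(\lambda_u)$, $z_u=\sqrt{c_u/\lambda_u}$ and $g=\Lambda z$. Let $\mathcal K=\operatorname{span}(g,\dots,\Lambda^{D-2}g)$. The identity says that $R(\Lambda)z\perp\mathcal K$. Also $z-R(\Lambda)z\in\mathcal K$, because $R(0)=1$. Hence $z$ is at distance $\|R(\Lambda)z\|=\varepsilon'\|z\|$ from $\mathcal K$.

Orthonormalize the independent vectors $g,\dots,\Lambda^{D-1}g$. In this basis $\Lambda$ is tridiagonal, and $\Lambda^{-1}e_1$ is a multiple of $z$, whose last coordinate has magnitude $\varepsilon'\|z\|$. Cholesky factorization from the last coordinate gives $\Lambda=B^\top B$ with $B$ lower bidiagonal. Since $B^\top e_1=b_1e_1$, we have $w=b_1\Lambda^{-1}e_1$. Changing signs of basis vectors makes every $a_l\ge0$. Finally, $w_l=a_lw_{l-1}/b_l$ and $w_D\ne0$, so all $a_l$ and $w_l$ are positive. ∎

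**Lemma 5.** *Let $Q,Q_1,\dots,Q_J$ be independent $q\times N$ Haar matrices.*

*(i) For fixed $A\succeq0$ and $t>0$, $\ \mathbb P\big(\operatorname{tr}QAQ^\top>\frac{4(q+t)}N\operatorname{tr}A\big)\le e^{-t}$.*

*(ii) If $Jq\ge N$, then $\big\|\frac N{Jq}\sum_jQ_j^\top Q_j-I\big\|\le C\sqrt{N/(Jq)}$ with probability at least $1-2e^{-N}$, for an absolute constant $C$.*

*Proof.* Let $u$ be a unit vector. Multiplying $N\|Qu\|^2$ by an independent $\chi_N^2/N$ variable produces a $\chi^2_q$ variable. Jensen's inequality thus gives $\mathbb Ee^{\alpha N\|Qu\|^2}\le(1-2\alpha)^{-q/2}$ for all $\alpha<1/2$.

For (i), normalize $\operatorname{tr}A=1$. Convexity over the eigenvectors of $A$ gives $\mathbb Ee^{N\operatorname{tr}(QAQ^\top)/4}\le2^{q/2}$, and Markov's inequality applies. For (ii), the sum $N\sum_j\|Q_ju\|^2$ obeys both Chernoff bounds for $\chi^2_{Jq}$. Take a union bound over a $1/4$-net of the sphere with at most $9^N$ points. ∎

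**The hard instance.** Let $L$ be a large constant power of two. Split the features into blocks $\beta^{(1)},\dots,\beta^{(D)}$. Block $l<D$ has size $N_l=L^{l-1}N$ and block $D$ has size $N$, where $N=\Theta(p)$ is as large as fits. Write $N'=N_{D-1}$. Let $J$ be a power of two with $L\le J\le p$, to be chosen later. Put $q=\lceil LN'/J\rceil$ and $n_0=Jq$.

There are $D-1$ *chain players* and $J$ *terminal players*. We describe their data points as linear equations.

- Chain player 1 holds a standard Gaussian $V_1\in\mathbb R^{N_1}$. With $v_1=V_1/\|V_1\|$, her equations are $b_1\beta^{(1)}=v_1$. She also supplies $\kappa^{1/4}\beta_a=0$ for each feature $a$ outside the blocks.
- Chain player $l$, for $2\le l<D$, holds a standard Gaussian $G_l\in\mathbb R^{N_l\times N_{l-1}}$. Her equations are
$$b_l\beta^{(l)}-a_lN_l^{-1/2}G_l\beta^{(l-1)}=0.$$
- Terminal player $j$ holds a Haar matrix $Q_j\in\mathbb R^{q\times N'}$ and a standard Gaussian $Z_j\in\mathbb R^{q\times N}$. Her equations are
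$$n_0^{-1/2}\big(b_DZ_j\beta^{(D)}-a_D\sqrt{N'}\,Q_j\beta^{(D-1)}\big)=0 .$$

Each player rounds her equations to multiples of $p^{-3}$. Define $V_l=G_lv_{l-1}$, $v_l=V_l/\|V_l\|$ and $V=V_{D-1}$. Every $V_l$ is standard Gaussian.

Under the *null law* $\mathbb P_0$, all of $V_1,G_l,Q_j,Z_j$ are independent. For $i\in[N]$ and $\sigma=\pm1$, the *planted law* $\mathbb P_{i,\sigma}$ replaces column $i$ of every $Z_j$ by $\sigma Q_jV$.

**Lemma 6.** *For large $L$, under $\mathbb P_{i,\sigma}$, with probability $1-o(1)$ we have $I\preceq H\preceq\kappa I$ and $\sigma\beta_i^{*(D)}>\varepsilon\|\beta^*\|$. All other weights are $O(\sqrt{\log p/p})$.*

*Proof.* First ignore rounding and the features outside the blocks. Stack the $Q_j$ into $\bar Q$ and the $Z_j$ into $\bar Z$. For $l\ge2$, the $l$-th group of equations has the form $b_lU_l'\beta^{(l)}-a_lU_l\beta^{(l-1)}=0$. Here $U_l'=I$ and $U_l=G_l/\sqrt{N_l}$ for $l<D$, while $U_D'=\bar Z/\sqrt{n_0}$ and $U_D=\sqrt{N'/n_0}\,\bar Q$.

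With probability $1-o(1)$, all these matrices have singular values $1+O(L^{-1/2})$. This is standard for tall Gaussian matrices, and Lemma 5 gives it for $U_D$. Column $i$ of $U_D'$ is $\sigma U_DV/\sqrt{N'}$ and has norm $1+O(L^{-1/2})$. The other columns are Gaussian and independent of it, so their inner products with it form a vector of norm $O(L^{-1/2})$. This gives the claim for $U'_D$.

Replacing these matrices by isometries moves $X$ by $O(L^{-1/2})$ in operator norm. After the replacement, put $t_l=\|\beta^{(l)}\|$ and $t_l'=(-1)^lt_l$. The triangle inequality gives $\|Bt\|\le\|X\beta\|\le\|Bt'\|$. For large $L$, the singular values of the original $X$ therefore lie in a fixed compact subset of $(1,\sqrt\kappa)$.

Let $\zeta_l=\prod_{u=2}^l\|V_u\|/\sqrt{N_u}$, which is $1+o(1)$ with probability $1-o(1)$. The equations have the exact solution

$$\beta^{(l)}=w_l\zeta_lv_l\quad(l<D),\qquad \beta^{(D)}=\sigma w_D\zeta_{D-1}\frac{\sqrt{N'}}{\|V\|}\,e_i .$$

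The claims on the weights follow from Lemma 4 and the uniformity of each $v_l$ on its sphere. Features outside the blocks have weight zero and singular value $\kappa^{1/4}$. Rounding changes $X$, $y$ and hence $\beta^*$ by $O(p^{-2})$ in norm. ∎

**From a stream to a transcript.** Order the stream as follows: the terminal players, then chain players $D-1,\dots,1$. Fix the algorithm's random string. All estimates below are uniform in that string.

Each player in turn runs the algorithm on her data and writes its state on a blackboard. She writes every bit $C\log p$ times, flipping each copy independently with probability $1/3$. The next player decodes by majority. In both applications below there are $O(p)$ state bits in total, so all are decoded correctly with probability $1-o(1)$.

Let $\Pi$ be the transcript. Let $K$ be an upper bound on the $O(rM\log p)$ noisy bits written by one player. Given the inputs, the probability of a prefix $\pi$ is a product with one factor per player, and each written bit contributes $1/3$ or $2/3$. This yields the following fact.

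> **(F)** Under $\mathbb P_0$, given any prefix, the players' inputs are independent, and each has density at most $2^K$ with respect to its prior.

Let $\mathrm{TV}_{i,\sigma}$ be the total variation distance between the laws of $\Pi$ under $\mathbb P_{i,\sigma}$ and $\mathbb P_0$. We will contradict correctness by showing, for uniform $(i,\sigma)$, that

$$\mathbb E_{i,\sigma}\,\mathrm{TV}_{i,\sigma}^2\le1/100. \tag{3}$$

To see that this suffices, use Lemma 6. Under the planted law, a correct algorithm has $\sigma\hat\beta_i^{(D)}>0$, or lists feature $i$ of block $D$, with probability at least $2/3-o(1)$. Under the null law these events have probability at most $1/2$ and $o(1)$, respectively. By (3), the planted and null probabilities differ by at most $1/10$.

The next lemma reduces (3) to single terminal players. Its first step is Jayram's Hellinger inequality [14], used in the manner of [15]. We include a proof.

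**Lemma 7.** *There are functions $\psi_{ij}(\pi,Q,z)\in[0,1]$, depending on $\pi$ only up to the last bit written by terminal player $j$, such that*

$$\mathrm{TV}_{i,\sigma}^2\le36\sum_{j=1}^J\mathbb E_0\,\psi_{ij}(\Pi,Q_j,\sigma Q_jV),\qquad \sum_{i=1}^N\mathbb E_0\,\psi_{ij}(\Pi,Q_j,\xi)\le2K .$$

*Proof.* Let $\ell_j(\pi;Q,Z)$ be player $j$'s factor in the probability of $\pi$. With expectations over a standard Gaussian $Z$, define

$$\varphi_{ij}(\pi,Q,z)=\frac{\mathbb E[\ell_j(\pi;Q,Z)\mid Ze_i=z]}{\mathbb E\,\ell_j(\pi;Q,Z)} .$$

This is the null density of $Z_je_i$ with respect to $\gamma$, given $\pi$ and $Q_j=Q$. It starts at $1$, changes only when player $j$ writes, and at most doubles with each bit. Set $\psi_{ij}=1$ if $\varphi_{ij}$ exceeds $4$ at some prefix of $\pi$. Otherwise set $\psi_{ij}=(1-\sqrt{\varphi_{ij}})^2$.

*Step 1: splitting over players.* Let $f_j=\varphi_{ij}(\Pi,Q_j,\sigma Q_jV)$. Suppose we plant the column only for the players in $S\subseteq[J]$. The joint law of the chain inputs, all the $Q_j$, and $\Pi$ then has density $\prod_{j\in S}f_j$ with respect to its null law. So $u_S=\prod_{j\in S}\sqrt{f_j}$ is a unit vector in $L^2(\mathbb P_0)$.

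Put $\Delta(S)=\|u_S-1\|^2$. Cauchy–Schwarz gives $\mathrm{TV}_{i,\sigma}^2\le\Delta([J])$. For disjoint sets, $\langle u_S,u_{S'}\rangle=\langle u_{S\cup S'},1\rangle$. Hence any partition $S_1,\dots,S_t$ satisfies

$$\sum_{a<b}\Delta(S_a\cup S_b)=\sum_{a<b}\|u_{S_a}-u_{S_b}\|^2\le t\sum_a\Delta(S_a).$$

For even $t$, a random perfect matching contains each pair with probability $1/(t-1)$. Some matching therefore merges the parts in pairs while multiplying $\sum\Delta$ by at most $t/(t-1)$. Start from singletons and repeat. Since $\prod_{a\ge1}(1-2^{-a})^{-1}<4$, we get $\Delta([J])\le4\sum_j\Delta(\{j\})$.

*Step 2: stopping.* Along the prefixes of $\Pi$, the values $\varphi_{ij}(\cdot,Q_j,\sigma Q_jV)$ are likelihood ratios, so they form a $\mathbb P_0$-martingale ending at $f_j$. Let $E$ be the event that it exceeds $4$. At the first such time it is at most $8$, so optional stopping gives $\mathbb E_0f_j1_E\le8\,\mathbb P_0(E)$. On $E$, use $(1-\sqrt{f_j})^2\le1+f_j$. We obtain

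$$\Delta(\{j\})\le9\,\mathbb E_0\psi_{ij}(\Pi,Q_j,\sigma Q_jV),$$

which proves the first inequality.

*Step 3: summing over features.* For fixed $z$, the values $\varphi_{ij}(\cdot,Q_j,z)$ also form a likelihood-ratio martingale. The function $(1-\sqrt x)^2$ is convex and exceeds $1$ for $x>4$. Doob's inequality, and the fact that relative entropy dominates squared Hellinger distance, give

$$\mathbb E_0\psi_{ij}(\Pi,Q_j,\xi)\le2\,\mathbb E_0\Big(1-\sqrt{\varphi_{ij}(\Pi,Q_j,\xi)}\Big)^2\le2\,I(Z_je_i;\Pi\mid Q_j).$$

The columns of $Z_j$ are independent given $Q_j$. So these mutual informations sum to at most $I(Z_j;\Pi\mid Q_j)$, which is at most $K$ by (F). ∎

It remains to compare $Q_jV$ with $\xi$. For (b), we sum over polynomially many players, so we need a multiplicative comparison with a very small additive error. Call a random vector $Y$ *$(\theta,\delta)$-flat* if

$$\mathbb P(Y\in E)\le e^\theta\gamma(E)+\delta\quad\text{for every Borel set }E.$$

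We use Föllmer's representation of a law as Brownian motion plus a drift [16, 17]. The point is that a random projection keeps only a small part of the drift's energy.

**Lemma 8.** *Let $Y$ be $(\theta,\delta)$-flat, with $0<\delta\le1/e$ and $\theta\ge\log(1/\delta)$. Let $Q$ be an independent random matrix with orthonormal rows. Suppose that $\mathbb P(\operatorname{tr}QAQ^\top>\lambda\operatorname{tr}A)\le\delta$ for each fixed $A\succeq0$. Then, for every $\rho>1$ and every measurable $\psi$ with values in $[0,1]$,*

$$\mathbb E\,\psi(Q,QY)\le e^{8\rho\lambda\theta}\big(\mathbb E\,\psi(Q,\xi)\big)^{1-1/\rho}+4\delta .$$

*Proof.* Truncate the density of $Y$ with respect to $\gamma$ at $e^\theta$, and discard any singular part. By flatness, this removes mass at most $\delta$. Restore that mass as a multiple of $\gamma$, and then mix in $\gamma$ with weight $\delta$. At a cost of $2\delta$ in total variation, $Y$ now has a density $h$ with $\delta\le h\le e^\theta+1\le e^{2\theta}$.

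Let $W$ be a Brownian motion. Martingale representation gives an adapted process $u$ with

$$h(W_1)=\exp\Big(\int_0^1u\cdot dW-\tfrac12\mathcal E\Big),\qquad \mathcal E=\int_0^1\|u\|^2dt .$$

Reweight the measure by $h(W_1)$. Then $W_1$ has the law of $Y$, and $\tilde W_t=W_t-\int_0^tu$ is a Brownian motion by Girsanov's theorem. Moreover, $\log h(W_1)=\int u\cdot d\tilde W+\frac12\mathcal E$. The exponential supermartingale of $-u/2$ gives

$$1\ge\mathbb E\exp\Big(-\tfrac12\int u\cdot d\tilde W-\tfrac18\mathcal E\Big)=\mathbb E\big[h(W_1)^{-1/2}e^{\mathcal E/8}\big]\ge e^{-\theta}\,\mathbb Ee^{\mathcal E/8}.$$

Thus $\mathbb P(\mathcal E>16\theta)\le e^{-\theta}\le\delta$. The matrix $A=\int uu^\top dt$ has trace $\mathcal E$ and is independent of $Q$. Consequently $\int\|Qu\|^2dt\le\tau:=16\lambda\theta$, except with probability $2\delta$.

Fix $Q$. Let $u'$ equal $Qu$ until its accumulated energy reaches $\tau$, and zero afterwards. Then $Y'=Q\tilde W_1+\int u'dt$ equals $QW_1$ outside the exceptional event. Put

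$$\Gamma=\exp\Big(-\int u'\cdot d(Q\tilde W)-\tfrac12\int\|u'\|^2dt\Big).$$

Under the measure reweighted by $\Gamma$, the vector $Y'$ is standard Gaussian. The energy bound gives $\mathbb E\,\Gamma^{-(\rho-1)}\le e^{\rho(\rho-1)\tau/2}$. By Hölder's inequality and $\psi\le1$,

$$\mathbb E\,\psi(Q,Y')\le\big(\mathbb E\,\Gamma\psi(Q,Y')\big)^{1-1/\rho}\big(\mathbb E\,\Gamma^{-(\rho-1)}\big)^{1/\rho}\le e^{\rho\tau/2}\big(\mathbb E_\xi\psi(Q,\xi)\big)^{1-1/\rho}.$$

Average over $Q$ using concavity, and add the two errors of $2\delta$. ∎

**Proof of (b).** Suppose $rM\le p^{1-1/D}/\log^2p$. We may take

$$K=\Theta(p^{1-1/D}/\log p),\qquad J=\Theta(p^{1/D}),\qquad q=\Theta(p^{1-1/D}).$$

Work under $\mathbb P_0$, conditioned on any complete transcript. We claim that

$$V_l\ \text{ is }\ \big(\Theta(p^{1-l/D}/\log p),\ O(p^{-3})\big)\text{-flat for }1\le l<D. \tag{4}$$

For $l=1$, this follows from (F). Suppose that $V_{l-1}$ is $(\theta,\delta)$-flat as in (4), where we may take $\delta\ge p^{-3}$.

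Regard $G_l$ as a vector. By (F), it is $(K,2\delta)$-flat and independent of $v=v_{l-1}$. The linear map $Q:G\mapsto Gv$ has orthonormal rows. For $A\succeq0$ we have $\operatorname{tr}QAQ^\top=v^\top A'v$, where the partial trace $A'\succeq0$ has the same trace as $A$. Lemma 5(i) for a single row with $t=2\theta$, together with flatness, gives

$$\mathbb P\big(v^\top A'v>\lambda\operatorname{tr}A\big)\le e^\theta e^{-2\theta}+\delta\le2\delta,\qquad\lambda=12\theta/N .$$

Lemma 8 with $\rho=2$ now yields

$$\mathbb P(V_l\in E)\le e^{16\lambda K}\gamma(E)^{1/2}+8\delta\le\delta^{-1}e^{32\lambda K}\gamma(E)+9\delta .$$

The new flatness parameter is $O(\theta K/N+\log p)=O(p^{1-l/D}/\log p)$. This proves (4).

Next apply Lemma 8 with $Y=V$ and $Q=Q_j$. By (4), we have $\theta=O(p^{1/D}/\log p)$. By (F) and Lemma 5(i) with $t=2K$, we can take $\lambda=4(q+2K)/N'=O(p^{-1/D})$. Choose $\rho=\log p$, so that $\rho\lambda\theta=O(1)$.

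For $x\in[0,1]$ we have $x^{1-1/\log p}\le e^3(x+p^{-3})$. Using this, averaging over the transcript, and noting that $\sigma\xi$ is standard Gaussian, we get

$$\mathbb E_0\psi_{ij}(\Pi,Q_j,\sigma Q_jV)\le C\,\mathbb E_0\psi_{ij}(\Pi,Q_j,\xi)+Cp^{-3}.$$

Lemma 7 then gives

$$\mathbb E_{i,\sigma}\mathrm{TV}_{i,\sigma}^2=O\big(JK/N+Jp^{-3}\big)=O(1/\log p),$$

which proves (3). ∎

**Proof of (c).** We may assume $r=D-1$. Suppose $M\le cp/\log p$, so that $K=O(cp)$, and take $J=L$. Work under $\mathbb P_0$. Let $\Pi^l$ be the transcript just before the turn of chain player $l$ in pass $l$. Let $\chi_l$ be the expected total variation distance between $\gamma$ and the law of $V_l$ given $\Pi^l$. Then $\chi_1=0$.

For $l\ge2$, chain player $l$ writes nothing between $\Pi^{l-1}$ and $\Pi^l$. Hence, given $\Pi^{l-1}$, the matrix $G_l$ is independent of $(v_{l-1},\Pi^l)$. For a fixed unit vector $v$, let $F(v)\in[0,1]$ be the distance between $\gamma$ and the law of $G_lv$ given $\Pi^{l-1}$. Convexity gives $\chi_l\le\mathbb EF(v_{l-1})$.

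Replacing $v_{l-1}$ by an independent uniform vector costs at most $\chi_{l-1}$. As $v$ ranges over an orthonormal basis, the vectors $G_lv$ are independent under the prior. By (F), their posterior relative entropies therefore sum to at most $K$. Averaging over bases and applying Pinsker's inequality gives

$$\chi_l\le\chi_{l-1}+\sqrt{K/N}.$$

The terminal players have finished writing by $\Pi^{D-1}$, so each $\psi_{ij}$ depends only on that prefix. Given the prefix, $V$ and $Q_j$ are independent. Replacing $\sigma Q_jV$ by $\xi$ in Lemma 7 thus costs at most $\chi_{D-1}$ per player, and

$$\mathbb E_{i,\sigma}\mathrm{TV}_{i,\sigma}^2\le36L\big(2K/N+D\sqrt{K/N}\big).$$

For small $c$, this proves (3). ∎

### Theorem 3

For the lower bound, use the hard instance in dimension $s$, and give each remaining feature the equation $\kappa^{1/4}\beta_a=0$. The proof of Theorem 2(b) applies unchanged, since the rounding is only finer.

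The upper bound uses random walks, as [18] does for matrices with sparse rows and columns. Our columns may be dense. Let $g=X^\top y$, so that $\|g\|\le\kappa\|\beta^*\|$. The vector $\beta^\circ$ is a fixed linear combination of the vectors $H^tg$ with $t<D$. To obtain (2), it suffices to estimate each of them to error $\alpha\|g\|$ in $\ell_\infty$, for a small constant $\alpha$.

From feature $b$, the walk picks a data point $x$ with probability $x_b^2/H_{bb}$, and moves to a uniform feature $c\in\operatorname{supp}x$. A step takes one pass of reservoir sampling. Write $P(b,c)$ for the transition probability.

*Finding candidates.* Two applications of Cauchy–Schwarz give, for any $z$,

$$(Hz)_c^2\le H_{cc}\sum_{x:\,x_c\ne0}s\sum_bx_b^2z_b^2\le(\kappa s)^2\sum_bz_b^2P(b,c). \tag{5}$$

In one pass and polylogarithmic space, an $\ell_2$-sampler [19] returns each $b$ with probability at least $g_b^2/(4\|g\|^2)-p^{-3}$. Start the walk there. Let $g'$ be $g$ with its entries of magnitude below $\|g\|/p$ set to zero, so that $\|g-g'\|\le\|g\|/\sqrt p$.

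By (5), after $t$ steps the walk is at $c$ with probability at least $(H^tg')_c^2/(8(\kappa s)^{2t}\|g\|^2)$. Hence, with high probability, $O(s^{2t}\log p)$ walks find every $c$ with $|(H^tg)_c|>\alpha\|g\|$. We estimate the coordinates that were not found by zero.

*Estimating a candidate $i$.* Start a new walk at $i$ with weight $\omega=1$. At each step, multiply $\omega$ by $H_{bb}|\operatorname{supp}x|\,x_c/x_b$. If the walk ends at $c$ after $t$ steps, then $\mathbb E\,\omega g_c=(H^tg)_i$.

For a step from $b$, the expected squared multiplier on the event of arriving at $c$ is at most $\kappa s\sum_{x:\,x_b\ne0}x_c^2$. These bounds sum over $b$ to at most $(\kappa s)^2$. By induction, $\mathbb E[\omega^2;\text{ the walk ends at }c]\le(\kappa s)^{2t}$ for every $c$. The estimator therefore has variance at most $(\kappa s)^{2t}\|g\|^2$, and a median of means over $O(s^{2t}\log p)$ walks suffices.

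A final pass computes $g$ at the endpoints. In all, we use $2D$ passes and $s^{4(D-1)}\operatorname{polylog}p$ bits. ∎
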